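# Identification of Non-Fundamental Systems from the Distribution of Their Innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Independent Component Analysis (ICA) is applied to a Structural Vector Autoregression (SVAR), the second step uses only the characteristic function of the innovations at a single date. Although its sample counterpart is unchanged if the residuals are shuffled, I show that this function resolves non-fundamentalness. For almost every VARMA system of given orders with at least two non-normal shocks, invertible or not, this function and the autocovariances identify the impulse responses to those shocks. Neither densities nor moments beyond the second are needed. The key step is that the function determines the direction of the innovations' response to every non-normal shock at every horizon. I also establish what the ICA specification test certifies. Barring delays and seasonal roots, a system with non-normal shocks satisfies its null hypothesis exactly when each recovered shock is a filter of a single true shock. The exceptions include a standard model of fiscal foresight.

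## 1 Introduction

Independent Component Analysis (ICA) has become a common way to identify Structural Vector Autoregressions (SVAR). A first step delivers innovations $\eta_t$, and a second step looks for a matrix $\Theta^*$ such that $\Theta^{*-1}\eta_t$ has independent entries. Building on Eriksson and Koivunen (2003), Starck (2025) bases the second step on the identity

$$\varphi(s)=\prod_{j=1}^n\varphi(sP_j)\quad\text{for all } s,\qquad P_j=\Theta^*_{\cdot j}\,(\Theta^{*-1})_{j\cdot},\tag{1}$$

where $\varphi$ is the characteristic function of $\eta_t$. He derives a specification test from (1) and, in his application, uses it to address concerns about fundamentalness.

This use raises a question. If fundamentalness fails, $\eta_t$ mixes current and past shocks, so the failure concerns timing. But $\varphi$ describes a single date. What can it reveal about timing? With one variable it cannot even rule out fundamentalness, because any distribution of innovations can be attributed to the shock of a fundamental model.

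Existing approaches to non-fundamentalness use non-Gaussian dependence across dates. Chan, Ho and Tong (2006), Gouriéroux, Monfort and Renne (2020) and Funovits (2020) obtain identification from the law of the process. Velasco (2020) obtains it from third- and fourth-order spectra. Hamidi Sahneh (2015) and Chen, Choi and Escanciano (2017) test fundamentalness through the nonlinear predictability of the innovations.

I show that, with two or more variables, dependence across dates beyond the autocovariances is almost never needed. Outside a null set of VARMA coefficients, the autocovariances and $\varphi$ identify both the location of the moving average roots and the responses to the non-normal shocks, provided there are at least two such shocks. The null set does not depend on the distributions of the shocks, which need only have finite variance. It is the price of using less information than the papers above, and it cannot be removed. I then determine what (1) implies when fundamentalness is not assumed. This also applies to other tests of contemporaneous independence (Amengual, Fiorentini and Sentana, 2022; Davis and Ng, 2023). All results concern population quantities; I do not study rates of convergence or finite-sample power.

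The closest antecedent of the argument is the theorem of Kagan, Linnik and Rao (1973, Chapter 10), by which the law of a finite mixture of independent sources determines the directions of its non-normal sources (see also Forré, 2026). Gong et al. (2015) use that result for the residuals of subsampled autoregressions. A non-fundamental innovation typically has infinitely many directions, and the classical proof, which removes them one at a time, does not terminate. The infinite Darmois–Skitovich theorems of Ramachandran and of Ibragimov (2013), reviewed by Feldman (2026), concern the independence of two linear forms and restrict the ratios of their coefficients. Recke et al. (2026) also recover dynamics from a one-period law, using cumulants of a VAR(1) with a known graph. This paper extends the Kagan–Linnik–Rao theorem to infinite moving averages, by exploiting the fact that their infinitely many sources share finitely many distributions.

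## 2 Identification of non-fundamental systems

### 2.1 Identification of response directions

Throughout, $s$ is a $1\times n$ row vector, $e_j$ is the $j$-th coordinate vector, and a prime denotes transposition without conjugation.

**Assumption 2.1 (Shocks).** The variables $\varepsilon_{jt}$, for $j=1,\dots,m$ and $t\in\mathbb Z$, are mutually independent with mean zero and variance one. The distribution of $\varepsilon_{jt}$ does not depend on $t$.

The data are $Y_t=\Theta(L)\varepsilon_t\in\mathbb R^n$, and $\Theta=\Theta(0)$ is the impact matrix. The first step applies a filter $A(L)$ with $A(0)=I_n$. Both filters are one-sided and absolutely summable, so that

$$\eta_t=A(L)Y_t=B(L)\varepsilon_t=\sum_{k\ge0}\sum_{j=1}^m b_{jk}\,\varepsilon_{j,t-k},\qquad\sum_{j,k}\Vert b_{jk}\Vert<\infty.\tag{2}$$

Here $b_{jk}$ is the $j$-th column of $B_k$, and $B_0=\Theta$. For now, the number of shocks is unrestricted and the autoregression may have too few lags.

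**Definition 2.1 (Response lines).** $\mathcal L$ is the set of lines $\mathbb Rb_{jk}$ such that $b_{jk}\neq0$ and shock $j$ is not normal.

**Theorem 2.1 (Directions).** *Consider two systems of the form (2) that satisfy Assumption 2.1, possibly with different numbers of shocks. If their characteristic functions $\varphi$ agree on a neighborhood of the origin, then they have the same set $\mathcal L$.*

The theorem is proven in the Appendix. It recovers the set $\mathcal L$ itself, even when the lines are dense, as can happen with complex roots. In particular, the true impact direction of each non-normal shock is always present in $\varphi$. What remains is to tell the impact lines from the lagged ones.

### 2.2 Identification of $\Theta(L)$

Let $m=n$ and consider the VARMA$(p,q)$ system

$$\Phi(L)Y_t=M(L)\varepsilon_t,\qquad\Theta(z)=\Phi(z)^{-1}M(z).\tag{3}$$

The real matrix polynomials $\Phi$ and $M$ have degrees at most $p$ and $q$. I require $\Phi(0)=I_n$, $\det\Phi(z)\ne0$ for $|z|\le1$, and $\det M(z)\neq0$ for $|z|=1$. The system is fundamental if $\det M$ has no root inside the unit circle.

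There is a real polynomial $W$ of degree at most $q$, invertible on $|z|\le1$, such that $W(z)W(1/z)'=M(z)M(1/z)'$. It is unique up to an orthogonal right factor (Hannan, 1970). For system (3), $\eta_t$ always denotes the Wold innovation, for which

$$A(z)=W(0)W(z)^{-1}\Phi(z),\qquad B(z)=W(0)W(z)^{-1}M(z).\tag{4}$$

Note that $B(z)B(1/z)'$ is the constant matrix $\Sigma=\mathrm{Var}(\eta_t)$.

**Theorem 2.2 (Identification).** *Fix $n\ge2$, $p\ge0$ and $q\ge1$. There is a Lebesgue-null set $\mathcal N$ of coefficients with the following property. Let $(\Phi,M)$ and $(\Phi^*,M^*)$ be two systems (3), each with its own shock distributions satisfying Assumption 2.1. Suppose that (i) $(\Phi,M)\notin\mathcal N$, (ii) each system has at least two non-normal shocks, and (iii) the systems have the same autocovariances and the same $\varphi$.*

*Then $\Theta^*(z)=\Theta(z)O$ for a constant orthogonal matrix $O$, and the responses to the non-normal shocks coincide up to sign and order. If at most one shock is normal, $O$ is a signed permutation.*

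The competing system is not required to lie outside $\mathcal N$. The shocks may have no third moment, or may match the normal distribution to any finite order.

The idea of the proof is as follows. The autocovariances leave finitely many configurations of the roots, and each configuration fixes $\Theta^*\Theta^{*\prime}$. The columns of $\Theta^*$ are orthogonal in the metric $(\Theta^*\Theta^{*\prime})^{-1}$, and by Theorem 2.1 at least two of them lie on lines of $\mathcal L$. Generically, $\mathcal L$ contains no orthogonal pair under a wrong configuration. Under the right one, the only orthogonal pairs consist of impact lines.

Appendix B shows that the restriction $n\ge2$, the bound on the orders, and the null set are all necessary.

### 2.3 An identifying equation

Theorem 2.2 yields a version of (1) that remains valid without fundamentalness. Suppose that $(\Phi,M)\notin\mathcal N$ and that no shock is normal. Take a candidate $\Theta^*(L)$ of the same orders that reproduces the autocovariances. Let $b^*_{jk}$ be its coefficients in (4), and let $\varphi_j^*$ be the characteristic function of the $j$-th entry of $\Theta^*(L)^{-1}Y_t$, where the inverse may be two-sided. Then

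$$\varphi(s)=\prod_{k\ge0}\prod_{j=1}^n\varphi_j^*(s\,b^*_{jk})\quad\text{for all }s\tag{5}$$

holds if and only if the candidate is the true lag polynomial, up to the sign and order of its columns.

Indeed, the entries of $\Theta^*(L)^{-1}Y_t$ are standardized, and they are non-normal by Cramér's theorem. The right side of (5) is the function $\varphi$ of the candidate system when it is driven by independent shocks with these distributions. Theorem 2.2 therefore applies. The converse follows from (2). When $B^*(z)$ is constant, (5) reduces to (1).

## 3 Tests

### 3.1 The null hypothesis

Let $\Theta^*$ be invertible and put $u_t=\Theta^{*-1}\eta_t$. Since $sP_j\eta_t=(s\Theta^*_{\cdot j})u_{jt}$, identity (1) says that the entries of $u_t$ are independent.

**Theorem 3.1 (Null hypothesis).** *Consider system (2) under Assumption 2.1, with no normal shock. Then (1) holds at $\Theta^*$ if and only if every $b_{jk}$ is a multiple of a column of $\Theta^*$. In particular, if (1) holds and $\Theta$ is square and invertible, then $\Theta^*=\Theta$ up to column scale and order.*

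Thus the null hypothesis validates the impact directions even if the system is non-fundamental or the lag length is wrong. It fails for every $\Theta^*$ as soon as $\mathcal L$ has more than $n$ lines, for instance when an additional shock has its own impact direction.

For a system (3) outside $\mathcal N$ with no normal shock, the existence of a solution to (1) is equivalent to fundamentalness. To see this, scale $\Theta^*$ so that the entries of $u_t$ have variance one. The fundamental system $A(L)^{-1}\Theta^*$, driven by independent copies of $u_t$, has the same orders, autocovariances and $\varphi$ as the true one. By Theorem 2.2, the true system is fundamental too. The converse is immediate.

### 3.2 Separation of the shocks

Economic models impose restrictions that may place them in $\mathcal N$, so a statement that covers specific coefficients is also useful. Let $a_1,\dots,a_d$ be the roots of $\det M$ inside the unit circle, counted with multiplicity.

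**Theorem 3.2 (Separation).** *Consider system (3) under Assumption 2.1, with no normal shock, and suppose that (1) holds at $\Theta^*$. Suppose also that either (i) no $a_i$ is zero and no ratio of two distinct values $a_i,a_l$ is a root of unity, or (ii) $u_{it}$ and $u_{l,t-h}$ are independent for all $i\ne l$ and $1\le h\le d$.*

*Then, after reordering the columns of $\Theta^*$,*

$$B(z)=\Theta^*\,\mathrm{diag}\big(\psi_1(z),\dots,\psi_n(z)\big)\tag{6}$$

*for scalar filters $\psi_j$ of constant modulus on the unit circle. Conversely, (6) implies (1) and (ii).*

Under (6), each recovered shock $u_{jt}=\psi_j(L)\varepsilon_{jt}$ depends on one true shock, and

$$A(L)^{-1}\Theta^*_{\cdot j}\,u_{jt}=\Theta_{\cdot j}(L)\,\varepsilon_{jt}.$$

The historical decomposition and the unconditional variance decomposition of the SVAR are then exact. The responses to shock $j$ can still be distorted, but only by a scalar all-pass filter that is common to all variables.

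Condition (i) excludes delays, which are roots at zero, and seasonal patterns such as a pair of roots $\pm a$. Condition (ii) shows that $d$ lags of pairwise restrictions remove these exceptions. Fewer lags do not suffice (Appendix B).

## 4 Application to SVAR

Both exceptions in Theorem 3.2(i) arise in simple systems. All shocks in this section are non-normal.

### 4.1 Fiscal foresight

Consider the growth model of Leeper, Walker and Yang (2013), with a technology shock $\varepsilon_{At}$ and a tax news shock $\varepsilon_{\tau t}$. The econometrician observes the tax rate $\tau_t$ and capital $k_t$. Write $x_t=k_t-\alpha k_{t-1}$, and let $\kappa>0$ and $\alpha,\vartheta\in(0,1)$ be the parameters.

With one period of foresight, $\tau_t=\varepsilon_{\tau,t-1}$ and $x_t=\varepsilon_{At}-\kappa\varepsilon_{\tau t}$. The observed past is spanned by $x_{t-1}$ and the shocks dated $t-2$ or earlier. Hence

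$$\eta_t=\left(\frac{\varepsilon_{\tau,t-1}+\kappa\,\varepsilon_{A,t-1}}{1+\kappa^2},\ \ \varepsilon_{At}-\kappa\,\varepsilon_{\tau t}\right)'.$$

The two entries involve different dates, so (1) holds exactly. Yet a fraction $\kappa^2/(1+\kappa^2)$ of the variance of the recovered tax shock is due to technology.

With two periods of foresight, $\tau_t=\varepsilon_{\tau,t-2}$ and $x_t=y_t-\kappa\varepsilon_{\tau,t-1}$, where $y_t=\varepsilon_{At}-\kappa\vartheta\varepsilon_{\tau t}$. The past is now spanned by $x_{t-1}$, $y_{t-2}$ and the shocks dated $t-3$ or earlier. Let $c\in\mathbb R^2$ be the coefficient on $x_{t-1}$ in the projection of $(\tau_t,x_t)'$ on $(x_{t-1},y_{t-2})$. Its first entry is nonzero, because the partial covariance of $\tau_t$ and $x_{t-1}$ given $y_{t-2}$ is $-\kappa/(1+\kappa^2\vartheta^2)$.

The responses of $\eta_t$ to $\varepsilon_{At}$, $\varepsilon_{A,t-1}$ and $\varepsilon_{\tau,t-1}$ are $e_2$, $-c$ and $\kappa(\vartheta c-e_2)$. They lie on three distinct lines, so (1) fails for every $\Theta^*$. The null hypothesis is therefore violated by two periods of foresight, but not by one.

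### 4.2 Seasonal roots

Let $0<a<1$, let $\Pi$ be the $2\times2$ matrix that swaps the coordinates, and consider

$$Y_t=a\varepsilon_t+\Pi\varepsilon_{t-1}.\tag{7}$$

The roots are $\pm a$. Here $W(z)=I_2+a\Pi z$ and

$$B(z)=\frac{a(1-z^2)I_2+(1-a^2)z\,\Pi}{1-a^2z^2}.$$

Each $B_k$ is a multiple of $I_2$ or of $\Pi$, so (1) holds at $\Theta^*=I_2$. The impact directions are right, as Theorem 3.1 requires. However, the SVAR attributes a share $1/(1+a^2)$ of the variance of $Y_{1t}$ to the first shock, while the true share is $a^2/(1+a^2)$. For $a=1/3$, these are 90% and 10%.

## Appendix A: proofs

I use three classical results. Proofs of the first two can be found in Forré (2026).

- **Cramér.** If a sum of two independent variables is normal, then both are normal, possibly degenerate.
- **Marcinkiewicz.** A characteristic function that equals the exponential of a polynomial near the origin is that of a normal law, possibly degenerate.
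- **Skolem–Mahler–Lech** (Lech, 1953). Let $x(k)=\sum_iQ_i(k)a_i^k$ be a finite sum, where the $Q_i$ are polynomials, the $a_i$ are nonzero, and $a_i/a_l$ is not a root of unity for $i\ne l$. Then either all $Q_i$ vanish or $x$ has finitely many zeros in $\mathbb N$.

### A.1 Theorem 2.1 (Directions)

The proof rests on the following lemma. It combines Linnik's transform method for identically distributed linear forms (Kagan, Linnik and Rao, 1973, Chapter 2) with the injectivity of the cosine transform at exponents that are not even integers (see Koldobsky, 2005). I prove the form of each that is needed.

**Lemma A.1.** *Let $f_1,\dots,f_\nu$ be continuous real functions on $[0,1]$ with $|f_j(t)|\le Ct^2$. Let $b_{jk}\in\mathbb R^n$ satisfy $\Vert b_{jk}\Vert\le1$ and $\sum_{j,k}\Vert b_{jk}\Vert<\infty$. Suppose that*

$$\sum_{j,k}f_j(|s\,b_{jk}|)=0\qquad\text{for }\Vert s\Vert\le1.\tag{8}$$

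*Then, for every line $\ell$ through the origin, the function $h_\ell(t)=\sum_{(j,k):\,b_{jk}\in\ell}f_j(\Vert b_{jk}\Vert t)$ is a polynomial on some interval $[0,\rho]$ with $\rho>0$.*

*Proof.* Discard the zero vectors and assume that some vectors remain. Let $\ell$ range over the countably many lines that they span, and choose a unit vector $v_\ell\in\ell$. Write $\mathbb H=\{\Re z>1\}$ and $\mathbb S=\{1<\Re z<2\}$, and set $0^z=0$ on $\mathbb H$.

*Step 1: Mellin transforms.* For continuous $f=O(t^2)$, the function $\mathcal Tf(z)=\int_0^1f(t)t^{-z-1}dt$ is holomorphic on $\Re z<2$. Let $F=(\mathcal Tf_j)_{j\le\nu}$. For $0\le c\le1$ and $z\in\mathbb S$, a change of variables gives

$$\mathcal T[f_j(c\,\cdot)](z)=c^zF_j(z)-R_j(c,z),\qquad R_j(c,z)=\int_c^1f_j(t)\,(c/t)^z\,\frac{dt}{t}.$$

The remainder is holomorphic on $\mathbb H$ and satisfies $|R_j(c,z)|\le Cc$ there.

For unit $s$, define vectors $x(s,z)$ and $w_\ell(z)$ in $\mathbb C^\nu$ by

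$$x_j(s,z)=\sum_k|s\,b_{jk}|^z,\qquad w_{\ell j}(z)=\sum_{k:\,b_{jk}\in\ell}\Vert b_{jk}\Vert^z.$$

They are holomorphic on $\mathbb H$, and

$$x(s,z)=\sum_\ell|sv_\ell|^z\,w_\ell(z),\qquad\sum_\ell\sup_{\mathbb H}\Vert w_\ell\Vert<\infty.$$

Replace $s$ by $ts$ in (8), and transform both (8) and $h_\ell$ term by term. On $\mathbb S$, this yields

$$x(s,z)'F(z)=E(s,z),\qquad\mathcal Th_\ell(z)=w_\ell(z)'F(z)-E_\ell(z).\tag{9}$$

The functions $E(s,\cdot)$ and $E_\ell$ are sums of remainders. They are holomorphic on $\mathbb H$ and bounded there, uniformly in $s$.

*Step 2: Isolating one line.* Let $\xi$ be a standard normal row vector, and let $He_{2r}$ be the probabilists' Hermite polynomial of degree $2r$. For unit vectors $u,v$ and $z\in\mathbb H$,

$$\mathbb E\big[|\xi u|^zHe_{2r}(\xi v)\big]=(u'v)^{2r}\lambda_r(z),\qquad\lambda_r(z)=\frac{2^{z/2}}{\sqrt\pi}\,\Gamma\Big(\frac{z+1}2\Big)\prod_{i=0}^{r-1}(z-2i).$$

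To see this, first use $\mathbb E[He_{2r}(\xi v)\mid\xi u]=(u'v)^{2r}He_{2r}(\xi u)$. Then, for standard normal $Z$, the heat equation shows that $\mathbb E[|Z|^zHe_{2r}(Z)]$ equals $(2\partial_\tau)^r\,\mathbb E|\sqrt\tau Z|^z$ at $\tau=1$. The zeros of $\lambda_r$ in $\mathbb H$ are simple and lie at even integers.

Hence, if $(\gamma_\ell)$ is absolutely summable and $\chi(s)=\sum_\ell\gamma_\ell|sv_\ell|^z$, then for any line $\ell_0$,

$$\lambda_r(z)\sum_\ell\gamma_\ell\,(v_\ell'v_{\ell_0})^{2r}=\mathbb E\big[\Vert\xi\Vert^z\,\chi(\xi/\Vert\xi\Vert)\,He_{2r}(\xi v_{\ell_0})\big].\tag{10}$$

By dominated convergence, the sum on the left tends to $\gamma_{\ell_0}$ as $r\to\infty$. In particular, if $z\in\mathbb S$ and $\chi=0$, then every $\gamma_\ell$ is zero.

*Step 3: Continuation.* Consider the determinants

$$\Delta(z)=\det[x_j(s_i,z)]_{i\le|D|,\,j\in D},$$

with unit vectors $s_i$ and $D\subset\{1,\dots,\nu\}$. Among those that are not identically zero, choose one of the largest size. Wherever $\Delta(z)\neq0$, every $x(s,z)$ is a linear combination of the $x(s_i,z)$.

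Let $\tilde F(z)$ be the solution of the equations $x(s_i,z)'\tilde F(z)=E(s_i,z)$ whose entries outside $D$ are zero. By Cramer's rule, $\Delta\tilde F$ is bounded and holomorphic on $\mathbb H$. Put $G_\ell=w_\ell'\tilde F$.

At points of $\mathbb S$ where $\Delta\ne0$, (9) gives $x(s,z)'(F-\tilde F)=0$ for $s=s_i$, and hence for all $s$. Step 2 then gives $w_\ell'F=G_\ell$ at these points. Analytic continuation also gives

$$\sum_\ell G_\ell(z)\,|sv_\ell|^z=E(s,z)\qquad\text{for }z\in\mathbb H,\ \Delta(z)\ne0.$$

Apply (10) with $\gamma_\ell=G_\ell(z)$. Its right side is holomorphic on all of $\mathbb H$. Given the zeros of $\lambda_r$, the function

$$\sin(\pi z/2)\sum_\ell G_\ell(z)\,(v_\ell'v_{\ell_0})^{2r}$$

therefore extends holomorphically to $\mathbb H$. As $r\to\infty$, it converges to $\sin(\pi z/2)G_{\ell_0}(z)$, uniformly on every circle in $\mathbb H$ that avoids the zeros of $\Delta$. By the maximum principle, the limit also extends holomorphically.

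It follows that $\mathcal Th_\ell=G_\ell-E_\ell$ continues meromorphically to $\mathbb C$. Its only possible poles are simple and lie at positive even integers.

*Step 4: Removing the poles.* Expanding the determinant writes $\Delta(z)$ as a sum of terms $\pm c^z$, where the numbers $c\in(0,1]$ have a finite sum. After equal terms are collected, there is a largest surviving value $c=\rho$, and its coefficient is a nonzero integer. Hence, for some $x_0>2$,

$$|\Delta(z)|\ge\tfrac12\rho^{\Re z}\qquad\text{for }\Re z\ge x_0.\tag{11}$$

So $\mathcal Th_\ell$ has finitely many poles. The transform of $t^{2i}$ is $1/(2i-z)$. There is therefore an even polynomial $Q=O(t^2)$ such that $g=h_\ell-Q$ has an entire transform $H=\mathcal Tg$.

The function $H$ is bounded on $\Re z\le3/2$. The function $\Delta H$ is bounded on $\mathbb H$: it is bounded away from the finitely many removed poles, and holomorphic near them. By (11), $\rho^zH(z)$ is bounded on $\Re z\ge x_0$.

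*Step 5: Inversion.* To bound $H$ on the remaining strip, take the circle with center $x_0+iy$ and radius $x_0-5/4$. On this circle $\ln|\Delta|$ is bounded above, and by subharmonicity its mean is at least $\ln(\rho^{x_0}/2)$. The mean of $\big|\ln|\Delta|\big|$ is thus bounded uniformly in $y$. So is the mean of $\ln^+|H|$, because $\Delta H$ is bounded.

Poisson's inequality for $\ln^+|H|$ now bounds $H$ on the concentric disc of radius $x_0-3/2$, uniformly in $y$. These discs cover the strip $3/2\le\Re z\le x_0$.

Consequently, the entire function

$$K(z)=\rho^zH(z)-\int_\rho^1g(t)(\rho/t)^z\,\frac{dt}t$$

is bounded on $\Re z\ge0$. On $\Re z\le0$ it equals $\int_0^\rho g(t)(\rho/t)^z\,dt/t$, which is bounded and tends to zero as $z\to-\infty$ along the real axis. By Liouville's theorem, $K=0$. On the imaginary axis, $K$ is the Fourier transform of $y\mapsto g(\rho e^{-y})1_{y>0}$. Hence $g=0$ on $[0,\rho]$. ∎

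*Proof of Theorem 2.1.* Rescale both systems by a common factor so that all columns have norm at most one. For a small $\delta>0$, attach the function $\ln|\varphi_{\varepsilon_j}(\delta t)|^2$ to shock $j$ of the first system. Attach $-\ln|\varphi_{\varepsilon_j^*}(\delta t)|^2$ to shock $j$ of the second. These functions are continuous on $[0,1]$, and they are $O(t^2)$ because the variances are finite. Equality of the two functions $|\varphi|^2$ near the origin gives (8) for the pooled columns.

Suppose that a line $\ell$ belongs to $\mathcal L$ for the first system but not for the second. The second system then contributes a multiple of $t^2$ to $h_\ell$. Let $X=\sum_{b_{jk}\in\ell}\Vert b_{jk}\Vert\,\varepsilon_{j,-k}$, where the sum runs over the first system. By Lemma A.1, $\ln|\varphi_X|^2$ is a polynomial near zero.

By Marcinkiewicz's theorem, the difference of two independent copies of $X$ is normal. By Cramér's theorem, so is every term of $X$. This contradicts $\ell\in\mathcal L$. Exchanging the two systems completes the proof. ∎

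### A.2 Theorem 2.2 (Identification)

*Proof.* The set $\mathcal N$ consists of the coefficients that violate one of the conditions (G1)–(G3) below.

*Step 1: The autoregressive part.* Let $\Gamma_h=\mathbb E[Y_tY_{t-h}']$. If $p\geq1$, require that

**(G1)** the block matrix $[\Gamma_{q+l-i}]_{i,l=1}^p$ is invertible.

Its determinant is a rational function of the coefficients. It is nonzero at $\Phi(z)=(1-z^p/2)I_n$, $M=I_n$, where $\Gamma_h$ is a nonzero multiple of $I_n$ if $p$ divides $h$ and vanishes otherwise. So (G1) holds almost everywhere.

Under (G1), the equations $\sum_{i=0}^p\Phi_i\Gamma_{h-i}=0$ for $q<h\le q+p$ determine $\Phi$. Equality of the autocovariances thus gives $\Phi^*=\Phi$ and

$$M^*(z)M^*(1/z)'=M(z)M(1/z)'.\tag{12}$$

*Step 2: The solutions of (12).* Let $N=nq$ and require that

**(G2)** $\det M$ has $N$ distinct nonzero roots $a_1,\dots,a_N$, and $a_ia_l\ne1$ for all $i,l$.

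In this proof, the $a_i$ list all the roots, inside and outside the circle. Condition (G2) is the non-vanishing of a polynomial in the coefficients. It holds for suitable diagonal $M$, so it holds almost everywhere. Let $g_i\in\mathbb C^n$ span the kernel of $M(a_i)$.

I flip roots with the Blaschke factors of Lippi and Reichlin (1994), written without complex conjugates so that they are rational in $(a,g)$:

$$\beta_a(z)=\frac{a-z}{1-az},\qquad T_{a,h}(z)=I_n+(\beta_a(z)-1)\frac{hh'}{h'h}.$$

They satisfy $T_{a,h}(z)T_{a,h}(1/z)'=I_n$ and $\det T_{a,h}=\beta_a$. For $J\subset\{1,\dots,N\}$, define $V_J$ recursively. Set $V_\emptyset=I_n$ and, for $i$ larger than every element of $J$,

$$V_{J\cup\{i\}}=T_{a_i,h}\,V_J,\qquad h=V_J(a_i)\,g_i.$$

Condition (G3) below ensures that $h'h\ne0$.

Put $M_J=MV_J^{-1}$. In the recursion, $M_J(a_i)h=M(a_i)g_i=0$, which cancels the pole of $T_{a_i,h}^{-1}$. By induction, each $M_J$ is a polynomial, possibly complex, that solves (12). The roots of its determinant form the set

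$$Z_J=\{1/a_i:i\in J\}\cup\{a_i:i\notin J\}.$$

Now let $M^*$ be any solution of (12) of degree at most $q$. The function $\det M(z)\det M(1/z)$ has $2N$ simple nonzero roots. The roots of $\det M^*$ must therefore form one of the sets $Z_J$. For that $J$, (12) gives

$$O(z):=M_J(z)^{-1}M^*(z)=\big(M^*(1/z)^{-1}M_J(1/z)\big)'.$$

By the first expression, the finite poles of $O$ lie in $Z_J$. By the second, $O$ is finite on $Z_J$ and at infinity, since $Z_J$ contains neither zero nor the reciprocal of any of its elements. So $O$ is constant, and

$$M^*=MV_J^{-1}O,\qquad O'O=I_n.\tag{13}$$

Define matrices $S_J$ and $C_{J,k}$ by

$$S_J=V_J(0)'V_J(0),\qquad V_J(0)^{-1}V_J(z)=\sum_{k\ge0}C_{J,k}z^k\quad\text{near }z=0.$$

Evaluating (13) at zero shows that $X=\Theta^{-1}\Theta^*$ satisfies

$$X'S_JX=I_n.\tag{14}$$

The factor $W$ also solves (12), with the set $K=\{i:|a_i|<1\}$ in place of $J$. Substituting (13) for $W$ in (4) gives

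$$B_k=\Theta\,C_{K,k}.\tag{15}$$

*Step 3: No accidental orthogonality.* Require, for every ordering of the roots, that

**(G3)** all the numbers $h'h$ in the recursion are nonzero and, for all index sets $J$ and $J_1\neq\emptyset$:

- (a) no off-diagonal entry of $S_{J_1}$ vanishes;
- (b) no entry of $C_{J_1,k}'S_JC_{J_1,l}$ vanishes when $(k,l)\ne(0,0)$.

These are countably many conditions. Each asks that a rational function of $(a,g)\in\mathbb C^N\times\mathbb C^{nN}$ be nonzero.

To see that none of these functions is identically zero, evaluate them at $a_i=i+1$ and $g_i=\iota=n^{-1/2}(1,\dots,1)'$ for all $i$. This point need not come from a polynomial $M$. Each $h$ is then a nonzero multiple of $\iota$. With $\beta_J=\prod_{i\in J}\beta_{a_i}$,

$$V_J=I_n+(\beta_J-1)\iota\iota',\qquad S_J=I_n+(\beta_J(0)^2-1)\iota\iota'.$$

Part (a) holds because $\beta_{J_1}(0)>1$. For (b), note that

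$$\beta_a(z)/a=1+(a-1/a)\sum_{k\ge1}a^{k-1}z^k$$

has positive coefficients when $a>1$. The Taylor coefficients $c_k$ of $\beta_{J_1}/\beta_{J_1}(0)$ are thus positive. For $(k,l)\ne(0,0)$,

$$C_{J_1,k}'S_JC_{J_1,l}=c_kc_l\,\beta_J(0)^2\,\iota\iota',$$

which has positive entries.

Under (G2), each condition therefore fails only within the zero set of a nonzero polynomial $Q(a,g)$. The conditions are invariant to rescaling any $g_i$, so $Q$ can be taken homogeneous in each $g_i$.

It remains to transfer this to the coefficients of $M$. Fix a real $M^0$ that satisfies (G2). On a complex polydisc around $M^0$, the roots $a_i(M)$ are holomorphic. So are the null vectors $g_i(M)$, taken as suitable columns of the adjugate of $M(a_i)$.

The $N$ stacked vectors $(g_i',a_ig_i',\dots,a_i^{q-1}g_i')'$ are linearly independent, being eigenvectors of the companion matrix for distinct eigenvalues. Holding the leading coefficient fixed, the linear equations $M(a_i)g_i=0$ thus have a solution near $M^0$ for every $(a,g)$ near $(a(M^0),g(M^0))$.

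Hence the holomorphic function $M\mapsto Q(a(M),g(M))$ is not identically zero, and its real zeros form a null set. A countable union over polydiscs and conditions shows that (G3) holds almost everywhere.

*Step 4: Conclusion.* Let $r$ index a non-normal shock of the competing system. The matrix $\Theta^*$ is invertible by (13), so its $r$-th column spans a response line of that system. By Theorem 2.1 and (15),

$$Xe_r=\mu_r\,C_{K,k_r}\,e_{j_r}$$

for some $\mu_r\ne0$, some lag $k_r$, and some non-normal true shock $j_r$. There are at least two such indices $r$. For any two of them, $r\neq\tilde r$, (14) gives

$$e_{j_r}'\,C_{K,k_r}'S_JC_{K,k_{\tilde r}}\,e_{j_{\tilde r}}=0.\tag{16}$$

If $K\ne\emptyset$, (G3b) forces $k_r=k_{\tilde r}=0$. If $K=\emptyset$, the same is true because $C_{K,k}=0$ for $k\ge1$.

Since $X$ is invertible and $C_{K,0}=I_n$, it follows that $j_r\ne j_{\tilde r}$. Equation (16) now says that an off-diagonal entry of $S_J$ vanishes, so $J=\emptyset$ by (G3a). Thus $\Theta^*(z)=\Theta(z)O$, where $O=X$ is real and orthogonal, and $Oe_r=\pm e_{j_r}$.

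Finally, every non-normal true shock $j$ is one of the $j_r$. Indeed, $B^*=BO$, so by Theorem 2.1 the vector $e_j$ is a multiple of some $C_{K,k}e_{j_r}$. For $k\ge1$, the latter vector is zero if $K=\emptyset$. Otherwise it has no zero entry, by (G3b) with $J=\emptyset$. Hence $k=0$ and $j=j_r$.

If at most one shock is normal, orthogonality determines the remaining column of $O$ up to sign. ∎

### A.3 Theorem 3.1 (Null hypothesis)

*Proof.* If (1) holds, $\eta_t$ has the same law as a static system whose shocks are independent copies of the standardized entries of $u_t$, with degenerate entries dropped. The response lines of that system are among the lines spanned by the columns of $\Theta^*$. Theorem 2.1 gives the stated condition.

Conversely, under that condition each $\varepsilon_{j,t-k}$ enters at most one entry of $u_t$, so the entries are independent. The last claim follows from $B_0=\Theta$. ∎

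### A.4 Theorem 3.2 (Separation)

*Proof.* Scale the columns of $\Theta^*$ so that $\mathrm{Var}(u_t)=I_n$, and let $U(z)=\Theta^{*-1}B(z)=\sum_kU_kz^k$. Then

$$U(z)=\big(U(1/z)'\big)^{-1},\tag{17}$$

so $U$ is unitary on the unit circle. It has no pole in the closed disc, and the roots of its determinant there are $a_1,\dots,a_d$. By Theorem 3.1, each column of each $U_k$ has at most one nonzero entry.

It suffices to show that each column of $U(z)$ has only one entry that is not identically zero. Unitarity then gives (6).

*Case (i).* No root is zero, so $U_0$ is invertible. After reordering the columns of $\Theta^*$, it is a diagonal matrix $D$. By (17), $U(\infty)=D^{-1}$, and the poles of $U$ are among the $1/a_i$. Partial fractions give

$$U_k=D^{-1}1_{k=0}+\Xi(k)\qquad\text{for all }k\ge0,$$

where each entry of $\Xi(k)$ has the form $\sum_iQ_i(k)a_i^k$, summed over the distinct roots. By the Skolem–Mahler–Lech theorem, each entry is either identically zero or has finitely many zeros.

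Fix a column $j$. If $\Xi_{jj}$ is not identically zero, it is nonzero for all large $k$. For $l\ne j$, the entry $\Xi_{lj}$ then vanishes for all large $k$, and hence identically.

If $\Xi_{jj}$ is identically zero, then $U_{jj}(z)$ is constant and equals both $D_{jj}$ and $1/D_{jj}$. Its modulus is one, so unitarity forces the rest of the column to vanish.

*Case (ii).* The determinant of $U$ is a real finite Blaschke product, so $\det U(z)=\pm\prod_{i=1}^d(z-a_i)/(1-a_iz)$. By (17),

$$\prod_{i=1}^d(1-a_iz)\;U(z)=\pm\prod_{i=1}^d(z-a_i)\;\mathrm{adj}\big(U(1/z)\big)'.$$

The left side has no pole on $|z|\le1$. The right side has no finite pole on $|z|\ge1$ and is $O(|z|^d)$ at infinity. Both sides are therefore a polynomial of degree at most $d$.

It follows that, for $k>d$, $U_k$ is a linear combination of $U_{k-1},\dots,U_{k-d}$ with scalar weights. Successive nonzero coefficients of any column are thus at most $d$ lags apart.

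Now apply Theorem 3.1 to the independent pair $(u_{it},u_{l,t-h})'$, for $i\ne l$ and $0\le h\le d$. It gives $(U_k)_{ij}(U_{k-h})_{lj}=0$ for all $j$ and all $k\ge h$. Successive nonzero coefficients of a column therefore lie in the same row, and hence all of them do.

Conversely, under (6) the entries of $u_t$ are independent processes, which implies (1) and (ii). ∎

## Appendix B: Additional results

The following examples, all with non-normal shocks, show that several conditions cannot be dropped.

**Two variables are needed in Theorem 2.2.** Let $n=1$ and take any non-fundamental system. Drive the fundamental system $A(L)^{-1}\Sigma^{1/2}$ with independent copies of $\Sigma^{-1/2}\eta_t$, which is non-normal by Cramér's theorem. The two systems have the same orders, autocovariances and $\varphi$.

**The orders must be bounded.** Take a non-fundamental system with invertible $\Theta$. The filter $A(z)^{-1}B(z^2)$ defines a different VARMA system with the same spectral density. Its innovation $B(L^2)\varepsilon_t$ has the same distribution as $\eta_t$.

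**The null set cannot be removed.** The innovation of the non-fundamental system (7) has independent standardized entries. Using independent copies of it as shocks, the fundamental system $I_2+a\Pi L$ reproduces the orders, autocovariances and $\varphi$ of (7).

**The number of lags in Theorem 3.2(ii) is sharp.** Let $d\geq1$ and $\Theta(z)=\mathrm{diag}(1,z^d)R$, where $R$ is the rotation by $\pi/4$. There are $d$ roots at zero, and $\eta_t=Y_t$. The first entry depends only on $\varepsilon_t$ and the second only on $\varepsilon_{t-d}$. Thus (1) and all pairwise restrictions with $h<d$ hold at $\Theta^*=I_2$, although each entry mixes the two shocks equally. That a delay can conceal mixing is known in convolutive source separation (Babaie-Zadeh, Jutten and Nayebi, 2001).
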